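# WHAT BONDING FUNCTIONS CAN DESCRIBE

Claude

*Autonomous unpublished manuscript*

*Finite-state semantics and families of sparse universal graphs*

## 1. Introduction

We ask which images a finite-state language can describe when the bonding functions of its semantic map may be arbitrary.

The question will be reduced to one in extremal graph theory. How many host graphs with $O(n)$ edges are needed if every $n$-vertex graph of a given class is to be contained in one of them?

For forests we shall find the whole trade-off: with $2^b$ hosts, the optimal number of edges has order $n+n\log n/(b+1)$. For pathwidth two, exponentially many hosts of linear size are needed. Classes of bounded tree-depth lie in between and form a hierarchy of iterated logarithms.

It will follow that describability can depend on objects to which no relation can be attached. One such object is necessary and sufficient for the scenes built from forests, while planar graphs require linearly many.

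## 2. Introducing the problem

2.1.1. In Grenander (1981, Chapter 9) a sentence acquires its meaning one word at a time. Each branch of a finite wiring diagram may add a generator to a configuration. *Bonding functions* decide to which earlier generators the new one is attached. Their only argument is the list of in-bond values on the level below, in order of introduction.

2.1.2. Grenander expected this concept to be fundamental, and in his §7.3.2 he allows arbitrary functions of the list. His examples, however, use *ordered reference* with bounded lag, as in "the third last object of this kind". Binary relations between objects of one kind then form a graph of bounded degree, so even large stars cannot be described. What is gained by the general definition? We know of no earlier treatment of this question.

2.2.1. We shall study it in a very small image algebra. There are *plain objects*, one binary relation between plain objects, and *marks*, which are objects that accept no relation. A *scene* has $N$ plain objects and $m(N)$ marks. Its relations form a graph from a given class on at most $\gamma N$ of the plain objects, where $\gamma<1$ is fixed.

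The marks look irrelevant to the graph. But the order in which objects are introduced, although forgotten in the image, is visible to the bonding functions and can carry information to them.

2.2.2. Table 2.1 gives the answer, which is proved in Section 8. Logarithms are to base 2, and $\log_{(j)}$ is the $j$-fold iterated logarithm.

**TABLE 2.1**

| class of graphs | one semantic map describes all scenes if and only if, for all large $N$ |
|---|---|
| forests | $m(N)\ge1$ |
| tree-depth at most 3 | $m(N)\ge N^c$, for some constant $c>0$ |
| tree-depth at most $d$, where $d\ge4$ | $m(N)\ge N/(\log_{(d-3)}N)^C$, for some constant $C>0$ |
| any proper minor-closed class containing the graphs of pathwidth 2 | $m(N)\ge cN$, for some constant $c>0$ |

The last row includes planar graphs and graphs of treewidth at most $k$, for each $k\ge2$.

2.3.1. The closest earlier work concerns a *single* host, called a universal graph. Chung and Graham (1978) showed that a host for all $n$-vertex trees needs $\Omega(n\log n)$ edges, and Győri, Li, Salia and Tompkins (2023) improved the constant. The matching upper bound goes back to Chung and Graham (1983), in whose proof Kaul and Wood (2025) found a gap. Becker, Panagiotou and Pasch (2026) establish the order $n\log n$ for trees and for every fixed treewidth.

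For trees of bounded degree $O(n)$ edges suffice; see Friedman and Pippenger (1987) and Bhatt, Chung, Leighton and Rosenberg (1989). Capalbo (2002) proved the same for planar graphs of bounded degree. Esperet, Joret and Morin (2023) obtained $n^{1+o(1)}$ edges for all planar graphs.

2.3.2. Thus one host has the same order of size for forests, for each fixed tree-depth at least two, and for each fixed treewidth. Allowing several hosts separates these classes. We have not found this trade-off studied before. The case $b=0$ of our theorem on forests is the classical order $n\log n$, though without the usual requirement that the host have exactly $n$ vertices.

Lemmas and theorems are numbered within sections, so that Lemma 3.2 means Lemma 2 of Section 3.

## 3. Formalization through host graphs

3.1.1. There are three generators. Plain objects and marks have level 0 and in-bond values $A$ and $B$, respectively. The relation has level 1 and two ordered out-bonds, both of value $A$. All out-bonds must be connected, and connected bonds must have equal values. An image is therefore an isomorphism class of finite directed multigraphs on the plain objects, together with a number of marks.

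3.1.2. We use the backward looking semantic maps of Grenander's §7.3, without his optional rule of restarting at the initial state. A bonding function is a partial function that assigns to a word $\delta\in\{A,B\}^*$ a position at which $\delta$ has the letter $A$. No other restriction is imposed on it.

Each branch of a finite deterministic wiring diagram does one of three things:

- it leaves the configuration unchanged;
- it adds a plain object or a mark;
- it adds a relation from object number $\phi_1(\delta)$ to object number $\phi_2(\delta)$.

Here $\phi_1,\phi_2$ are bonding functions belonging to the branch, and $\delta$ lists the bond values of the objects introduced so far. The meaning of a sentence is the image obtained by following its path, starting from the empty configuration.

3.1.3. Let $\mathscr C$ be a class of finite simple graphs closed under taking subgraphs. Fix $0<\gamma<1$ and an integer function $m$ with $0\le m(N)\le N$.

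**Definition 3.1.** *A scene over $\mathscr C$ is an image with $N$ plain objects and $m(N)$ marks, for some $N\ge1$, in which at most $\gamma N$ objects take part in relations, and the relations form an orientation of a graph of $\mathscr C$ on those objects. The scenes are describable if one semantic map has all of them in its range.*

Finitely many scenes can always be added to the range by giving each its own path and its own bonding functions. Hence only large $N$ matters.

3.2.1. Let $h_{\mathscr C}(n,K)$ be the least number of graphs, each with at most $Kn$ edges, such that every graph of $\mathscr C$ with at most $n$ vertices is isomorphic to a subgraph of one of them. These graphs are the *hosts*. The value is $\infty$ if there is no such family.

**Lemma 1.** *If the scenes are describable, there is a $K$ such that for all large $N$*

$$h_{\mathscr C}(\lfloor\gamma N\rfloor,K)\le\binom{N+m(N)}{m(N)}.\tag{3.1}$$

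**Proof:** Let $J$ be the number of branches that add a relation. For a word $\delta$ with $N$ letters $A$ and $m(N)$ letters $B$, define a graph $H_\delta$ on the positions of the $A$'s. For each nonempty prefix $\delta'$ and each of the $J$ branches, join $\phi_1(\delta')$ to $\phi_2(\delta')$ if these are defined and distinct. There are at most $2JN$ edges.

Every sentence that introduces its objects in the order $\delta$ and means a scene produces a subgraph of $H_\delta$. Every graph of $\mathscr C$ with at most $\gamma N$ vertices occurs in a scene. The right side of (3.1) counts the words $\delta$, and $K=4J/\gamma$ will do. Q.E.D.

3.2.2. For the converse we need the concentrators of Pinsker (1973). Write $\log^+x=\max(0,\log x)$.

**Lemma 2.** *Let $0<\varepsilon\le1$. For all integers $u,a\ge1$ there is a bipartite graph with $u$ inputs and $\lceil(1+\varepsilon)a\rceil$ outputs in which every set $S$ of at most $a$ inputs has at least $|S|$ neighbours. The input degrees are at most $C_\varepsilon(1+\log^+(u/a))$.*

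**Proof:** Put $v=\lceil(1+\varepsilon)a\rceil$, and let each input choose $D\ge2$ outputs independently and uniformly. The probability of failure is at most

$$\sum_{s=1}^a\binom us\binom vs\Big(\frac sv\Big)^{Ds}\le\sum_{s\ge1}\Big[e^2\,\frac ua\,(1+\varepsilon)^{2-D}\Big]^s .$$

A value of $D$ of the stated size makes the bracket at most $1/3$. Q.E.D.

3.2.3. We can now let the positions of the marks announce a host.

**Lemma 3.** *The scenes are describable if there is a $K$ such that for all large $N$*

$$m(N)\ge1\quad\text{and}\quad\log h_{\mathscr C}(N,K)\le\tfrac18\big(m(N)+\log N\big).\tag{3.2}$$

**Proof:** Choose $1<\tau\le2$ with $\gamma\tau^5\le1$. Group the large integers $N$ according to the pair $(k,m)$ given by $\tau^k\le N<\tau^{k+1}$ and $m=m(N)$. In a nonempty group let $N^*$ be the largest member, and take the hosts supplied by (3.2) for $N^*$. They contain the graphs of all scenes of the group. These graphs have no isolated vertices, and have at most $a=\lfloor\gamma\tau^{k+1}\rfloor$ vertices.

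We first reduce the number of host vertices, by the device used in Esperet, Joret and Morin (2023). Delete the isolated vertices of a host, leaving at most $2KN^*$. Make these the inputs in Lemma 2, with $\varepsilon=\tau-1$. The input degrees are bounded by a constant $D$. Join two distinct outputs whenever they are neighbours of the two ends of a host edge. By Hall's theorem, the new graph contains every subgraph of the old one with at most $a$ vertices. It has at most $D^2K\tau^{k+1}$ edges and, for large $k$, at most $\lceil\tau a\rceil\le\tau^{k-2}$ vertices.

A *header* for the group is a word that ends in $B$ and has $m$ letters $B$ and $p$ letters $A$, where $\tau^{k-2}\le p<\tau^{k-1}$. Different groups have different headers. There are $\Omega(N^*)$ possible values of $p$, each at least $N^*/8\ge m/8$. Each value gives

$$\binom{p+m-1}{m-1}\ge2^{\min(p,m-1)}\ge2^{(m-1)/8}$$

headers. By (3.2), for large $k$ we can assign distinct headers to the hosts of the group. Identify the vertices of each host with some of the positions of $A$ in its header, and list both orientations of all its edges.

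Put $J=\lceil2D^2K\tau^2/(\tau-1)\rceil$. For $1\le i\le J$ define a pair of bonding functions as follows. If $\delta$ is an assigned header followed by $t\ge0$ letters $A$, they return the ends of entry $tJ+i$ of its list, provided that entry exists. In all other cases they return the position of the first $A$.

The initial state of the wiring diagram has a loop adding a mark, and a branch adding a plain object that leads to a second state. The second state has loops adding a mark, a plain object, or any of the $J$ relations. It also has an exit to the final state. All branches carry different words.

Given a scene, embed its graph in a host and introduce objects according to the header of that host. More than $\tau^k-\tau^{k-1}$ plain objects remain. While they are being introduced, every entry of the list becomes available, by the choice of $J$. Use exactly the entries that belong to the scene. Q.E.D.

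## 4. Hosts for forests

4.1. We shall embed a forest from the roots downwards, so vertices must be placed before later demands are known. The next lemma and its proof are due to Feldman, Friedman and Pippenger (1988).

**Lemma 1.** *For all integers $u,a\ge1$ there is a bipartite graph with $u$ inputs, $8a$ outputs and input degrees $O(1+\log^+(u/a))$ with the following property. If at most $a$ distinct inputs are presented one at a time, each can be matched on arrival to a neighbour not used before.*

**Proof:** Use Lemma 3.2 with $\varepsilon=1$ and with $2a$ in place of $a$. Take two copies with the same inputs and disjoint outputs. Every set $S$ of at most $2a$ inputs then has at least $2|S|$ neighbours.

Let $f(S)$ be the number of unused neighbours of $S$, minus the number of unmatched members of $S$. We maintain $f(S)\ge0$ for $|S|\le2a$, and call such a set *tight* if $f(S)=0$.

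After $k<a$ matches we have $f(S)\ge|S|-k$ for these sets, so tight sets have fewer than $a$ members. Since $f$ is submodular, the union of two tight sets is tight.

When $x$ arrives, let $S_0$ be the union of the tight sets not containing $x$. It is tight, and $f(S_0\cup\{x\})\ge0$. Hence $x$ has an unused neighbour $y$ that is not adjacent to $S_0$. Match $x$ to $y$. If $x\in S$, then $f(S)$ is unchanged. Otherwise it drops by at most one, and it does not drop if $S$ was tight. Q.E.D.

4.2.1. Root each component of a forest with at most $n$ vertices. Define weights, from the leaves upwards, by

$$w(v)=1+\tfrac12\sum_{c\text{ child of }v}w(c).\tag{4.1}$$

By induction $w(v)$ is at most the size of the subtree at $v$. Thus the *rank* $\lfloor\log w(v)\rfloor$ lies between $0$ and $L=\lfloor\log n\rfloor$.

Let $\mu_j$ be $2^j$ times the number of vertices of rank $j$. Summing (4.1) gives $\sum w\le n+\frac12\sum w$, so

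$$\sum_j\mu_j\le2n.\tag{4.2}$$

The children of a vertex of rank $i$ have total weight less than $2^{i+2}$. Hence

$$\text{a vertex of rank }i\text{ has fewer than }2^{i+2-j}\text{ children of rank }j.\tag{4.3}$$

4.2.2. Upper bounds on the numbers $\mu_j$ turn out to be all that a host needs to know. Hosts divided into classes for vertices of different weights also appear, for another problem, in Dellamonica (2012).

**Lemma 2.** *Let $x_0,\dots,x_L\ge0$ and $M\ge\max(n,\sum_jx_j)$. There is a graph with $O(M)$ edges containing every rooted forest with at most $n$ vertices for which $\mu_j\le x_j$ for all $j$.*

**Proof:** Put $a_j=\lceil x_j2^{-j}+M4^{-j}\rceil$. Then

$$\sum_ja_j2^j\le M+2M+2^{L+1}\le5M.$$

The host has disjoint vertex classes $V_0,\dots,V_L$, with $|V_j|=8a_j$. Give each vertex of $V_i$ exactly $2^{i+2-j}$ *ports* of rank $j$, for every $j\le\min(i+1,L)$. Add $a_j$ ports of rank $j$ that belong to no vertex. The number $u_j$ of ports of rank $j$ satisfies

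$$u_j\le a_j+32\cdot2^{-j}\sum_ia_i2^i\le165\,M2^{-j},\qquad u_j/a_j\le165\cdot2^j .$$

Apply Lemma 1 with these ports as inputs, with $a=a_j$, and with $V_j$ as outputs. Join each host vertex to all other vertices that are neighbours of its ports. The number of edges is

$$O\Big(\sum_jM2^{-j}(j+1)\Big)=O(M).$$

Embed the forest with parents before children. For a root of rank $j$, present an unused port of rank $j$ that belongs to no vertex. For any other vertex of rank $j$, present an unused port of rank $j$ belonging to the image of its parent. One exists by (4.3). At most $a_j$ ports of rank $j$ are presented in all, so Lemma 1 always supplies an unused vertex of $V_j$. This vertex is adjacent to the image of the parent, if there is a parent. Q.E.D.

4.3. It remains to describe the numbers $\mu_j$ roughly, using $b$ bits.

**Theorem 1.** *For every integer $b\ge0$, the forests with at most $n$ vertices are covered by at most $2^b$ hosts, each with $O(n+n\log n/(b+1))$ edges. In particular there is an absolute constant $C_0$ such that*

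$$\log h_{\rm forests}(n,K)\le\frac{C_0\log n}{K}\qquad(K\ge C_0).\tag{4.4}$$

**Proof:** Put $q=\max(1,\lfloor b/3\rfloor)$, so that $q\ge(b+1)/6$. Divide the ranks into $q$ groups, each with at most $\lceil(L+1)/q\rceil$ members. For a forest and a group $g$ put

$$k_g=\Big\lceil\frac q{2n}\sum_{j\in g}\mu_j\Big\rceil .$$

By (4.2), $\sum_gk_g\le2q$. For $b\ge3$ there are at most $\binom{3q}q\le8^q\le2^b$ such vectors. For $b<3$ we have $q=1$ and $k_1\le1$, and we use the single vector $k_1=1$.

For each vector apply Lemma 2 with $x_j=2nk_g/q$ for $j\in g$, and with $M=4n\lceil(L+1)/q\rceil$. This proves the first assertion. If its implied constant is $C_1$, then (4.4) follows with $C_0=2C_1$ and $b=\lfloor C_0\log n/K\rfloor$. Q.E.D.

## 5. The limits set by star forests

5.1. Our lower bounds use random bipartite graphs whose two sides will be called *hubs* and *tips*. Since the bounds will be iterated, they must also exclude partial embeddings.

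For $0<\theta\le1$, a *$\theta$-copy* of such a graph in $H$ is obtained as follows. Retain at least a fraction $\theta$ of the tips, together with all hubs adjacent to them. Map these vertices injectively into $H$ so that every edge at a retained tip goes to an edge.

**Definition 5.1.** *A random bipartite graph with exactly $s$ tips is $(K,\theta,\beta)$-elusive if each fixed graph with at most $Ks$ edges contains a $\theta$-copy of it with probability at most $2^{-\beta}$.*

At least $2^\beta$ hosts with at most $Ks$ edges are then needed to cover all outcomes.

We shall often use the following *averaging principle*: if numbers in $[0,1]$ have mean at least $\theta$, then at least a fraction $\theta/2$ of them are at least $\theta/2$.

5.2. The next lemma is a randomized form of the degree count of Chung and Graham (1978). In a star forest the hubs are the centres and the tips are the leaves.

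**Lemma 1.** *Let $K\ge1$, $0<\theta\le1$ and $R=\lceil1400K/\theta^3\rceil$. If $s$ and $t$ are powers of two with $2tR\le\log s$, there is a $(K,\theta,\theta t)$-elusive star forest with $s$ tips and at most $2s$ vertices.*

**Proof:** Divide the exponents $0,\dots,tR-1$ into $t$ blocks of size $R$. Choose $j_i$ uniformly from block $i$, independently for different $i$. The forest has $t$ parts. Part $i$ has $s/t$ tips, arranged in stars with $2^{j_i}$ tips each. This is possible because $2^{j_i}\le\sqrt s\le s/t$.

Let $H$ have at most $Ks$ edges, and let $y_j$ count its vertices of degree at least $\theta2^j/4$. Summing a geometric series at each vertex gives

$$\sum_j2^jy_j\le\frac8\theta\sum_v\deg v\le\frac{16Ks}\theta .$$

Call $j$ *rich* if $2^jy_j\ge\theta s/(4t)$. There are at most $64Kt/\theta^2$ rich exponents.

Suppose that $H$ contains a $\theta$-copy. By averaging, at least $\theta t/2$ parts retain a fraction at least $\theta/2$ of their tips. In such a part, at least a fraction $\theta/4$ of the stars retain a fraction at least $\theta/4$ of their tips. The exponent of that part is therefore rich.

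The number $X$ of rich chosen exponents is a sum of independent indicators, with $EX\le64Kt/(\theta^2R)\le64\theta t/1400$. For $z=\lceil\theta t/2\rceil$ we get

$$P(X\ge z)\le\frac{(EX)^z}{z!}\le\Big(\frac{128e}{1400}\Big)^z\le4^{-z}\le2^{-\theta t}.$$

Q.E.D.

5.3. This shows that the construction of Section 4 is optimal for every $b$.

**Theorem 1.** *Let $e(n,b)$ be the least $E$ such that $2^b$ graphs, each with at most $E$ edges, suffice to contain all forests with at most $n$ vertices. Uniformly for integers $n\ge2$ and $b\ge0$,*

$$e(n,b)=\Theta\Big(n+\frac{n\log n}{b+1}\Big).\tag{5.1}$$

**Proof:** The upper bound is Theorem 4.1. Put $E=e(n,b)$, and note that $E\ge n-1$. Choose powers of two with $n/4<s\le n/2$ and $b<t\le2(b+1)$. Take $K=E/s\ge1$ and $\theta=1$.

If Lemma 1 applied, at least $2^t>2^b$ hosts would be needed. Hence

$$\log s<2tR\le4(b+1)\cdot1401\,E/s .$$

Together with $E\ge n-1$, this gives (5.1). Q.E.D.

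## 6. Graphs of bounded tree-depth

6.1. A graph has tree-depth at most 1 if it has no edges. It has tree-depth at most $d$ if each component has a vertex whose removal leaves tree-depth at most $d-1$. Depth 2 gives the star forests. Write $h_d$ for the number of hosts belonging to depth $d$.

The *cone* over one of our bipartite graphs has one new hub, the *apex*, joined to every tip. Forming cones and then a disjoint union raises the tree-depth by at most one.

6.2. The surroundings of a typical apex form a sparse host for the base of its cone. We exploit this by drawing many independent bases, but few enough that each is unlikely to find sufficiently many suitable places.

**Lemma 1.** *Let $K\ge1$, $0<\theta\le1$ and $\Delta=8K/\theta$. Let $G$ be $(\Delta^2,\theta/4,\beta)$-elusive with $s$ tips, where $\beta$ is sufficiently large in terms of $K$ and $\theta$. Let $\ell\le k$ be powers of two with $\ell\le2^{\beta/2}$.*

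*Draw independent samples $G_1,\dots,G_\ell$ of $G$, and form the disjoint union of $k/\ell$ copies of the cone over each. The result is $(K,\theta,\theta\ell\beta/64)$-elusive.*

**Proof:** Fix $H$ with at most $Kks$ edges. Call a vertex *low* if its degree is at most $\Delta$. Call $u$ a *candidate* if $\theta s/4\le\deg u\le\Delta s$. There are at most $\Delta k$ candidates.

For a candidate $u$, let $H_u$ consist of the edges meeting a low neighbour of $u$. It has at most $\Delta^2s$ edges. Let $Y_i$ count the candidates $u$ for which $H_u$ contains a $\theta/4$-copy of $G_i$. The $Y_i$ are independent, and $EY_i\le\Delta k2^{-\beta}$. For large $\beta$, Markov's inequality gives

$$P\Big(Y_i\ge\frac{\theta k}{8\ell}\Big)\le\frac{8\Delta}{\theta}\,\ell\,2^{-\beta}\le2^{-\beta/4}.\tag{6.1}$$

Suppose that $H$ contains a $\theta$-copy of the union. Discard from it, in turn,

1. the tips whose images are not low;
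2. the cones whose apex is mapped to a vertex of degree greater than $\Delta s$;
3. the cones with fewer than $\theta s/4$ remaining tips.

The degree sum shows that $H$ has at most $\theta ks/4$ vertices that are not low, and at most $\theta k/4$ vertices of degree greater than $\Delta s$. Thus each of the three steps discards at most $\theta ks/4$ tips, and at least $\theta k/4$ cones survive.

Their apexes lie at distinct candidates $u$, and in each case $H_u$ contains a $\theta/4$-copy of the base. By averaging, the event in (6.1) occurs for at least $\theta\ell/8$ indices $i$. The probability of this is at most

$$2^\ell\,2^{-\beta\theta\ell/32}\le2^{-\beta\theta\ell/64},$$

provided $\beta\ge64/\theta$. Q.E.D.

6.3. In the other direction, a host can be assembled from hosts for the components.

**Lemma 2.** *Let $K\ge d$ and $\psi(s)=\log h_{d-1}(s,K)$. Let $s$ range over the powers of two not exceeding $2n$, and put $T=\sum_{s\le s_0}2^{\psi(s)}$. For any $s_0\ge1$,*

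$$\log h_d(n,6K+2)\le(T+\log n+2)\log(2n+1)+2n\max_{s>s_0}\frac{\psi(s)}s,\tag{6.2}$$

*where an empty maximum is zero.*

**Proof:** Since $K\ge d$, each graph of depth $d-1$ can serve as its own host, so $\psi$ is finite. We may assume that each host counted by $h_{d-1}(s,K)$ has at most $(2K+1)s$ vertices. Add a vertex adjacent to all of them, and call the result a *block of size $s$*. It has at most $(3K+1)s$ edges.

Each component of a graph of tree-depth at most $d$ lies in a block whose size is its order rounded up to a power of two. The whole graph therefore lies in a disjoint union of blocks of total size at most $2n$. This union has at most $(6K+2)n$ edges.

To specify it, give the multiplicity of each of the $T$ blocks of size at most $s_0$, and the number of blocks of each larger size. This accounts for the first term in (6.2). Then name each larger block, at a cost of $\psi(s)$ bits for size $s$. This accounts for the second term. Q.E.D.

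6.4. The two lemmas lead to the same hierarchy.

**Theorem 1.** *For every $d\ge3$ and $K\ge1$ there are $c,C>0$ such that for all large $n$*

$$\log h_d(n,K)\ \ge\ \begin{cases}n^c,&d=3,\\[2pt] n/(\log_{(d-3)}n)^C,&d\ge4.\end{cases}\tag{6.3}$$

*Conversely, for every $d\ge3$ and all $c,C>0$ there is a $K$ for which the reverse inequality holds for all large $n$.*

**Proof:** For the lower bound we prove the following statement by induction on $d\ge2$. For all $K,\theta$ and all large powers of two $n$, there is a $(K,\theta,\beta)$-elusive graph with $n$ tips, at most $dn$ vertices and tree-depth at most $d$. Here $\beta=c\log n$ if $d=2$, and otherwise $\beta$ is the right side of (6.3). The constants may depend on $d,K,\theta$.

For $d=2$ use Lemma 5.1 with the largest admissible $t$. For the induction step use Lemma 1, with a base of depth $d-1$ having $s$ tips and with $k=n/s$. This adds $k\le n$ vertices. In the following three cases $c,C,\beta$ refer to the base.

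*Case $d=3$.* We may assume $c\le1$. Take $s=2^{\lfloor(\log n)/2\rfloor}$, so that $\beta=c\log s$ and $k\ge s$. Let $\ell$ be the largest power of two not exceeding $s^{c/2}$. Then $\theta\ell\beta/64\ge n^{c/5}$ for large $n$.

*Case $d=4$.* Let $s$ be the least power of two with $\beta=s^c\ge2\log n$. We may take $\ell=k$. For large $n$ we obtain

$$\theta\ell\beta/64\ge n/s\ge\tfrac12\,n/(2\log n)^{1/c}.$$

*Case $d\ge5$.* Let $s$ be the least power of two that is at least $(\log n)^2$. Then $\beta=s/(\log_{(d-4)}s)^C\ge2\log n$ for large $n$, so again we may take $\ell=k$. Since $\log_{(d-4)}s\le3\log_{(d-3)}n$,

$$\frac{\theta\ell\beta}{64}=\frac{\theta n}{64(\log_{(d-4)}s)^C}\ge\frac n{(\log_{(d-3)}n)^{C+1}}.$$

This completes the induction. For general $n$, use the statement with a power of two between $n/(2d)$ and $n/d$ as the number of tips, with $2dK$ in place of $K$, and with $\theta=1$. This gives (6.3) after a change of constants.

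For the upper bound we apply Lemma 2 inductively. Let $0<\varepsilon<1$ be arbitrary.

*Case $d=3$.* By (4.4) we can arrange $\psi(s)\le\varepsilon\log s$. With $s_0=2n$, the right side of (6.2) is $O(n^\varepsilon\log^2n)$.

*Case $d=4$.* Arrange $\psi(s)\le s^\varepsilon$ for large $s$, and take $s_0=(\frac12\log n)^{1/\varepsilon}$. Then $T=O(\sqrt n\log n)$, and the right side of (6.2) is $O(n/(\log n)^{1/\varepsilon-1})$.

*Case $d\ge5$.* Arrange $\psi(s)\le s/(\log_{(d-4)}s)^{C+1}$ for large $s$, and take $s_0=\frac12\log n$. Again $T=O(\sqrt n\log n)$, and the right side of (6.2) is $O(n/(\log_{(d-3)}n)^{C+1})$. Q.E.D.

## 7. Pathwidth two and minor-closed classes

7.1. The saving in Lemma 6.2 comes from the freedom to rearrange components. We now remove this freedom by tying the cones together.

Take cones over $k$ independent star forests $G_1,\dots,G_k$, each with $s$ tips, and call their apexes $x_1,\dots,x_k$. For each $i<k$ add $s$ new vertices, the *links*, adjacent to $x_i$ and $x_{i+1}$. Call the result a *chain*.

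A chain has at most $4ks$ vertices and pathwidth at most two. For a path decomposition, list the bags $\{x_i,\text{centre},\text{tip}\}$ star by star, then the bags $\{x_i,x_{i+1},\text{link}\}$, and pass to the next $i$.

**Lemma 1.** *Let $K\ge1$ be an integer and $Q=2K+1$. Suppose that the star forests are $(8Q^2,\frac12,\beta)$-elusive with $\beta\ge8\log Q+10$. Then a fixed graph $H$ with at most $Kks$ edges contains the chain with probability at most $2^{-k}$.*

**Proof:** Consider an embedding, and let $u_i$ be the image of $x_i$. Add up the degrees in $H$ of $u_i$, of the images of the tips of $G_i$, and, if $i<k$, of the images of the links between $x_i$ and $x_{i+1}$. Divide by $s$ and round up, obtaining a positive integer $D_i$. No vertex is counted twice, so

$$\sum_iD_i\le Qk,\qquad s\le\deg u_i\le D_is.\tag{7.1}$$

At least half of these tips, and at least half of these links, have images of degree at most $2D_i$. This has two consequences.

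(a) For $i<k$, the vertices $u_i$ and $u_{i+1}$ have at least $s/2$ common neighbours of degree at most $2D_i$.

(b) Let $H(u_i,D_i)$ consist of the edges meeting a neighbour of $u_i$ of degree at most $2D_i$. Then $H(u_i,D_i)$ contains a $\frac12$-copy of $G_i$.

Call a sequence of pairs $(u_i,D_i)$ a *track* if it satisfies (7.1) and (a). The set of tracks depends on $H$ but not on the random forests. We count them.

There are at most $\binom{Qk}k\le(eQ)^k$ sequences $(D_i)$, and at most $2Kk\le Q^k$ choices for $u_1$. At most $2D_i^2s$ walks of length two leave $u_i$ through a vertex of degree at most $2D_i$. By (a) there are therefore at most $4D_i^2$ choices for $u_{i+1}$. The inequality between arithmetic and geometric means gives $\prod_i4D_i^2\le(4Q^2)^k$. Altogether there are at most $(16Q^4)^k$ tracks.

In a fixed track at least $k/2$ indices have $D_i\le2Q$. For these, $H(u_i,D_i)$ has at most $2D_i^2s\le8Q^2s$ edges. By independence, (b) holds for all of them with probability at most $2^{-\beta k/2}$. Summing over the tracks gives at most $(16Q^42^{-\beta/2})^k\le2^{-k}$. Q.E.D.

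**Theorem 1.** *There is an absolute constant $C$ such that, if $\mathscr C$ contains all graphs of pathwidth at most two, then for all $n,K\ge1$*

$$\log h_{\mathscr C}(n,K)\ge\big\lfloor n\,2^{-CK^2\log(2K)}\big\rfloor.\tag{7.2}$$

**Proof:** Use Lemma 1 with $\lceil8K\rceil$ in place of $K$. Lemma 5.1 supplies the star forests, with $t=O(\log(2K))$, $R=O(K^2)$ and $s=2^{2tR}$. Put $k=\lfloor n/(4s)\rfloor$. If $k\ge1$, then $Kn\le8Kks$, so at least $2^k$ hosts are needed. Q.E.D.

7.2. For the matching upper bound we use four published facts. For every proper minor-closed class $\mathscr C$ there is a constant $c\ge1$ with the following properties.

(i) An $n$-vertex graph of $\mathscr C$ has at most $cn$ edges (Mader, 1967).

(ii) For every $\varepsilon>0$ there is an $s$ such that, from each $n$-vertex graph of $\mathscr C$, one can delete at most $\varepsilon n$ vertices and leave components of order at most $s$. This follows from the separator theorem of Alon, Seymour and Thomas (1990), by the repeated separation of Lipton and Tarjan (1980).

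(iii) For a vertex set $X$ in a graph of $\mathscr C$, the vertices outside $X$ have at most $c(|X|+1)$ different neighbourhoods in $X$ (Reidl, Sánchez Villaamil and Stavropoulos, 2019).

(iv) The class has at most $c^n$ non-isomorphic graphs with $n$ vertices (Amini, Fomin and Saurabh, 2012).

**Theorem 2.** *For every proper minor-closed class $\mathscr C$ and every $\eta>0$ there is a $K$ with $\log h_{\mathscr C}(n,K)\le\eta n$ for all large $n$.*

**Proof:** Let $G\in\mathscr C$ have at most $n$ vertices, and let $X$ be the deleted set in (ii). Contract each component of $G-X$ to a point, obtaining $G'\in\mathscr C$. Among contracted points with equal neighbourhoods keep only one, obtaining $G''\in\mathscr C$. By (iii), $G''$ has at most $(c+2)\varepsilon n$ vertices when $n$ is large.

The graph $G'$ is determined by $G''$ and by positive multiplicities for its vertices, with sum at most $n$. By (iv), the number of possible graphs $G'$ is at most

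$$\sum_{\nu\le(c+2)\varepsilon n}c^\nu\binom n\nu .$$

This is at most $2^{\eta n}$ if $\varepsilon$ is small enough and $n$ is large.

Replace each vertex of $G'$ by a clique of order $s$, and each edge by a complete bipartite graph. The result contains $G$, and by (i) it has at most $(c+1)s^2n$ edges. Q.E.D.

## 8. Describable scenes

8.1. We can now answer the question of Section 2.

**Theorem 1.** *Fix $0<\gamma<1$ and $0\le m(N)\le N$. For each class in Table 2.1, the scenes are describable if and only if the condition in the table holds.*

**Proof:** Suppose that the condition holds. Then $m(N)\ge1$ for large $N$, and we need only verify the second part of (3.2).

- For forests, take $K\ge8C_0$ in (4.4).
- For tree-depth 3, use the upper bound in Theorem 6.1 with $c/2$ in place of $c$.
- For tree-depth $d\ge4$, use that bound with $C+1$ in place of $C$.
- For the last row, use Theorem 7.2 with $\eta=c/8$.

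In each case Lemma 3.3 supplies the semantic map.

Conversely, suppose that the scenes are describable, so that (3.1) holds for some $K$. If $m(N)=0$, then one host with $O(N)$ edges suffices. For forests and large $N$ this contradicts (5.1).

For the other classes, write $m=m(N)$. When $1\le m\le N$,

$$\log\binom{N+m}m\le m\log\frac{2eN}m\le\min\big\{m\log(2eN),\ 3\sqrt{mN}\big\}.\tag{8.1}$$

The final bound also holds for $m=0$. For tree-depth 3, its first term, together with (3.1) and (6.3), shows that $m$ is at least a positive power of $N$. For tree-depth $d\ge4$, its second term gives $m\ge N/(\log_{(d-3)}N)^{C'}$ for some $C'$. For the last row, its second term and (7.2) give $m\ge c'N$ for some $c'>0$. Q.E.D.

**Remark 1.** The proof of Lemma 3.1 and (5.1) show how much the single mark accomplishes. Without marks, a fixed semantic map can describe all $n$-vertex forests among $N$ plain objects only if $n=O(N/\log N)$. With one mark it can do so for $n=\lfloor\gamma N\rfloor$, for any fixed $\gamma<1$.

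**Remark 2.** The necessary conditions remain valid for $\gamma=1$. Our proof of sufficiency uses the unrelated plain objects, and we have not settled sufficiency when $\gamma=1$. We also do not know how many marks outerplanar graphs require. That class contains the forests but not the chains of Section 7.

## References

Alon, N., Seymour, P. and Thomas, R. (1990). A separator theorem for nonplanar graphs. *J. Amer. Math. Soc.* 3.

Amini, O., Fomin, F. V. and Saurabh, S. (2012). Counting subgraphs via homomorphisms. *SIAM J. Discrete Math.* 26.

Becker, J., Panagiotou, K. and Pasch, M. (2026). Improved universal graphs for trees. arXiv:2602.11840.

Bhatt, S. N., Chung, F. R. K., Leighton, F. T. and Rosenberg, A. L. (1989). Universal graphs for bounded-degree trees and planar graphs. *SIAM J. Discrete Math.* 2.

Capalbo, M. (2002). Small universal graphs for bounded-degree planar graphs. *Combinatorica* 22.

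Chung, F. R. K. and Graham, R. L. (1978). On graphs which contain all small trees. *J. Combin. Theory Ser. B* 24.

Chung, F. R. K. and Graham, R. L. (1983). On universal graphs for spanning trees. *J. London Math. Soc.* 27.

Dellamonica, D. (2012). The size-Ramsey number of trees. *Random Structures Algorithms* 40.

Esperet, L., Joret, G. and Morin, P. (2023). Sparse universal graphs for planarity. *J. London Math. Soc.* 108.

Feldman, P., Friedman, J. and Pippenger, N. (1988). Wide-sense nonblocking networks. *SIAM J. Discrete Math.* 1.

Friedman, J. and Pippenger, N. (1987). Expanding graphs contain all small trees. *Combinatorica* 7.

Grenander, U. (1981). *Regular Structures: Lectures in Pattern Theory, Volume III.* Springer.

Győri, E., Li, B., Salia, N. and Tompkins, C. (2023). A note on universal graphs for spanning trees. arXiv:2311.01488.

Kaul, N. and Wood, D. R. (2025). On universal graphs for trees and treewidth $k$ graphs. arXiv:2508.03335.

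Lipton, R. J. and Tarjan, R. E. (1980). Applications of a planar separator theorem. *SIAM J. Comput.* 9.

Mader, W. (1967). Homomorphieeigenschaften und mittlere Kantendichte von Graphen. *Math. Ann.* 174.

Pinsker, M. S. (1973). On the complexity of a concentrator. *7th International Teletraffic Congress.*

Reidl, F., Sánchez Villaamil, F. and Stavropoulos, K. (2019). Characterising bounded expansion by neighbourhood complexity. *European J. Combin.* 75.
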